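# Shadow Bidding for Cold Start: A Short Proof of the Regret Bound and Three Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow bidding helps new ads collect their first clicks by adding a dual price to each bid. Ye et al. (2023) state a regret bound of $O(T^{2/3}K^{1/3}(\log T)^{1/3}d^{1/2})$ for two such algorithms. One re-solves a dual program and the other runs dual mirror descent. We derive this rate for both from one elementary inequality, with no auxiliary reward process and no case analysis of complementary slackness. Read literally, the original theorem is false in three respects, as we show on an instance with two ads. We therefore prove a corrected statement with the same rate. It includes the re-solving setting that the original proof analyzes in detail. For mirror descent it needs no assumption on ties.

*Key words:* Cold Start Problem, Contextual Bandit, Concave Objective, Duality

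## 1. Introduction

An advertising platform knows little about a new ad, yet the advertiser may leave unless the ad receives clicks quickly. Ye et al. (2023) model this tension as a contextual bandit in which each ad earns a bonus on its clicks up to a target. Their Shadow Bidding with Learning (SBL) algorithms add a dual price to every bid and run an $\epsilon$-greedy auction on predicted click-through rates (CTRs). Their Theorem 1 bounds the regret of a re-solving version (SBL-RS) and a mirror descent version (SBL-DMD). All references to their statements are to the manuscript version, which we have not compared with the journal text.

The difficulty is that the bonus depends on total clicks, so the objective is not a sum over rounds. The original proof introduces a second reward process, establishes approximate complementary slackness, and examines each price according to its position in its range. We avoid these steps. Our contributions are as follows.

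**One Inequality for Both Algorithms.** We compare the realized clicks with a freely chosen sequence of *planned* clicks. Regret is then bounded by auction losses, the bias of the plan, and a linear regret of the prices. For SBL-DMD the last term telescopes. For SBL-RS it is nonpositive, by first-order optimality of the prices.

**Three Corrections.** The printed theorem cannot be proved as it stands. Its mirror descent step size equals zero. Its re-solving bound fails if predictions change while prices stay fixed. That bound also fails if the predictor may treat past contexts arbitrarily differently from new ones. We repair each point and show that none of the repairs can be omitted.

**Weaker Requirements Elsewhere.** For SBL-DMD we drop the assumptions of small context weights and general position, and we give a step size whose guarantee is uniform in the number of ads $K$. For SBL-RS the bound on context weights can be relaxed by a factor of $K$.

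Section 2 reviews earlier work, Section 3 gives the model, Section 4 states the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Literature Review

Our argument draws on two streams of work: duality for concave objectives, and prices learned from samples.

Agrawal and Devanur (2014, 2015) write a concave objective as a minimum of linear functions and let an online learner choose the dual variable. Theirs is the closest earlier argument, and our treatment of SBL-DMD adapts it. Balseiro et al. (2021) analyze dual mirror descent with regularizers that include the cold start bonus. Lobos et al. (2021), Do et al. (2022), and Slivkins et al. (2022) combine related reductions with learned rewards. What we add is that the same reduction, with a free plan, also handles periodic re-solving.

Devanur and Hayes (2009) and Agrawal et al. (2014) control ties by general position, and transfer prices to new arrivals by counting the allocations that prices can induce. Hsu et al. (2016) and Teng and Wang (2026) prove uniform convergence of demand over prices. Our Lemma 3 uses this counting idea with a predictor fitted to the same data. Teng and Wang also observe that nearly correct prices can give very wrong allocations. Our re-solving counterexamples exploit the same instability.

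We know of no other proof of the theorem of Ye et al. Table 1 compares their argument with ours.

**Table 1. Steps of the Two Proofs**

| Task | Ye et al. | This paper |
|---|---|---|
| Linearize the objective | Auxiliary reward process | Minimum of linear functions |
| Use optimality of prices | Approximate slackness, three cases | First-order condition |
| Control click noise | Azuma–Hoeffding over $2^K$ subsets | Second moment |
| Control prediction error | Concentration of exploration counts | Same |
| Control sampled contexts | Error in frequencies (insufficient, by Proposition 1) | Count of winner patterns |

## 3. Background and Model

### 3.1. The Cold Start Model

There are $K$ ads and $T\ge3$ rounds. Contexts $i_t$ are i.i.d. from an unknown distribution $p$ on a countable set $\mathcal I$. After seeing $i_t$, the platform displays an ad $a_t$. Given the past, $i_t$, and $a_t$, a click occurs with unknown probability $c_{i_ta_t}$. Let $v_t$ be the unit vector $\mathbf e_{a_t}$ if there is a click and $0$ otherwise, and put $V=\sum_t v_t$.

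With bids $b_j\in[0,1]$, bonuses $\beta_j\in(0,1]$, and target rate $\alpha\in(0,1)$, the objective is
$$\Gamma(V)=\sum_j b_jV_j+\sum_j\beta_j\min\{V_j,\alpha T\}.$$

### 3.2. Definition of Regret

Let $\Delta=\{y\in\mathbb R^K_+:\|y\|_1\le1\}$. The benchmark and the regret are
$$\mathsf{OPT}=\max_{y_i\in\Delta}\sum_j\Big(b_j\sum_ip_ic_{ij}y_{ij}+\beta_j\min\Big\{\sum_ip_ic_{ij}y_{ij},\alpha\Big\}\Big),\qquad \mathsf{Reg}=T\cdot\mathsf{OPT}-\mathbb E\,\Gamma(V).$$

## 4. Cold Start Algorithms

### 4.1. Shadow Bidding with Learning Algorithms

Before round $t$, an oracle supplies predictions $\hat c^t_{ij}\in[0,1]$, and the platform holds prices $\lambda^t\in\Lambda=\prod_j[0,\beta_j]$, starting from $\lambda^1=0$. With probability
$$\epsilon_t=\min\{1,(K\log t/t)^{1/3}\},$$
independently of everything else, it *explores* by displaying a uniformly random ad. Otherwise it displays any member of the winner set $J^t(i_t)$, where
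$$J^t(i)=\arg\max_j\ \hat c^t_{ij}(b_j+\lambda^t_j).$$
The two algorithms differ only in their prices.

**SBL-RS.** The rounds are divided into epochs of equal length $\ell=O(T^{2/3})$. Let $\tau(t)$ be the first round of the epoch containing $t$, and let $\hat p^t$ be the empirical distribution of $i_1,\dots,i_{t-1}$. At the start $\tau$ of each epoch after the first, choose any
$$\lambda^\tau\in\arg\min_{\lambda\in\Lambda}\ \sum_i\hat p^\tau_i\max_j\hat c^\tau_{ij}(b_j+\lambda_j)+\alpha\langle\mathbf 1,\beta-\lambda\rangle.\tag{1}$$
Within every epoch, $\lambda^t=\lambda^{\tau(t)}$.

**SBL-DMD.** Let $\varphi$ be differentiable and $\sigma$-strongly convex for $\|\cdot\|_1$ on $\Lambda$, with Bregman divergence $D_\varphi(\lambda,\mu)=\varphi(\lambda)-\varphi(\mu)-\langle\nabla\varphi(\mu),\lambda-\mu\rangle$. With $z_t=\hat c^t_{i_ta_t}\mathbf e_{a_t}-\alpha\mathbf 1$ and step size $\eta$, set
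$$\lambda^{t+1}=\arg\min_{\lambda\in\Lambda}\ \eta\langle z_t,\lambda\rangle+D_\varphi(\lambda,\lambda^t).\tag{2}$$

### 4.2. Analysis of the Regret Bound

The first two assumptions come from Ye et al. The general position clause appears in their Appendix B.2.

**Assumption 1 (Small Weights and General Position).** *For all $i,j,t$, we have $\hat p^t_i\hat c^t_{ij}=O(T^{-1/3}(\log T)^{1/3}K^{-5/3})$. In each round, at most $K$ contexts have $|J^t(i)|>1$.*

**Assumption 2 (Prediction Oracle).** *Let $n^t_j$ count the exploration rounds before $t$ that display ad $j$. There are $C$ and $d\ge1$ such that, for all $j$, $t$, and $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\sup_i|\hat c^t_{ij}-c_{ij}|\le C\sqrt{d\log(1/\delta)/n^t_j}.$$

Exploration rounds supply the i.i.d. samples to which the original assumption refers. Counting all displays would only make the assumption stronger. The next condition is new and is used only for SBL-RS.

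**Assumption 3 (Dimension).** *For each $j,t$, the function $i\mapsto\hat c^t_{ij}$ lies in a linear space $U^t_j$ of dimension $O(d)$. This space is determined by the times and data of the earlier exploration rounds and the oracle's independent random seed.*

Assumption 3 is automatic for any oracle trained on the samples of Assumption 2: take the span of its prediction. For oracles trained on all data, it holds for linear models with $d$ features. It also holds for every model when $|\mathcal I|=O(d)$, as with the wide networks in Appendix G of Ye et al.

Finally, let $N$ count the non-exploration rounds $t>\ell$ of SBL-RS in which $a_t\notin J^{\tau(t)}(i_t)$. In these rounds, an update of the predictions has changed the winner since the last solve. Put
$$R=T^{2/3}K^{1/3}(\log T)^{1/3}d^{1/2}.$$
Implied constants depend only on the constants in the assumptions and in the bound on $\ell$.

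**Theorem 1 (Regret Bound).**

*(a) Under Assumptions 1–3, SBL-RS has $\mathsf{Reg}=O(R+\mathbb EN)$. In particular, $\mathsf{Reg}=O(R)$ if (1) is solved every round, or if the predictions used for bidding are held fixed within each epoch.*

*(b) Let $\bar D=\max_{\lambda\in\Lambda}D_\varphi(\lambda,\lambda^1)$. Under Assumption 2 alone, SBL-DMD with any $\eta>0$ has*
$$\mathsf{Reg}\le O(R)+\frac{\eta T}{2\sigma}+\frac{\bar D}{\eta}.$$
*The choice $\eta=\sqrt{\sigma\bar D/(2T)}$ gives $O(R+\sqrt{\bar DT/\sigma})$, whose second term is of lower order for each fixed $\varphi$. The choice $\varphi=\frac12\|\cdot\|_2^2$ and $\eta=\sqrt{K/T}$ gives $O(R)$ uniformly in $K$.*

The detailed part of the original proof of (a) re-solves every round with the true distribution $p$. In that setting we obtain $O(R)$ with no added hypothesis (Remark 1). The term $\mathbb EN$ and Assumption 3 concern its extensions to long epochs and to empirical frequencies.

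In (b), the original bound is
$$O(R)+\mathbb E\sum_t\langle z_t,\lambda\rangle+\frac{2\eta T}{\sigma}+\frac{D_\varphi(\lambda,\lambda^1)}{\eta},\tag{3}$$
which is then evaluated at $\lambda=0$ with $\bar D=D_\varphi(0,\lambda^1)=0$. Our bound implies (3) at $\lambda=0$ whenever $\eta\ge\sqrt{\sigma\bar D/T}$, with our $\bar D$. The following result shows why all three changes are made.

**Proposition 1 (Counterexamples).** *For all large $T$, each of the following has regret $\Omega(T^{5/6})$ on an instance with $K=2$ and $d=1$ that satisfies Assumptions 1 and 2:*

*(i) SBL-RS with $\ell=\lfloor T^{2/3}\rfloor$ and an oracle that also satisfies Assumption 3;*

*(ii) SBL-RS with $\ell=1$, so that $N=0$;*

*(iii) SBL-DMD with $\varphi=\frac12\|\cdot\|_2^2$ and $0\le\eta\le T^{-2}$.*

Thus neither $\mathbb EN$ nor Assumption 3 can be deleted, and (3) is false at $\lambda=0$ for small step sizes.

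To prove Theorem 1, we first bound the regret of an arbitrary policy (Lemma 1). We then bound the prediction error (Lemma 2) and, for SBL-RS only, the sampling error (Lemma 3). Each part of the theorem follows from one choice of plan in Lemma 1.

## 5. Discussion and Conclusion

Both algorithms succeed when their prices are nearly optimal for a plan that is close to the clicks they obtain. Mirror descent builds its plan from the ads actually displayed, so accurate predictions suffice. Re-solving builds its plan from auctions on past contexts, so it also needs future auctions to resemble those. This accounts for the different hypotheses in the two parts. In practice, it suggests releasing a new CTR model together with prices computed for that model.

# Appendices

## Appendix A: Table of Notations

| Notation | Description |
|---|---|
| $\mathcal F_t$, $\mathbb E_t$, $\mathbb P_t$ | Information before $i_t$ is drawn (including $\hat c^t$ and $\lambda^t$), and conditioning on it |
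| $\rho_t$ | Prediction error $\sup_{i,j}\lvert\hat c^t_{ij}-c_{ij}\rvert$ |
| $L(v,\lambda)$ | $\langle b+\lambda,v\rangle+\alpha\langle\mathbf 1,\beta-\lambda\rangle$ |

## Appendix B: Supporting Argument for Regret Analysis

Since $\mathsf{Reg}\le2T$, we may assume $K\le T$, and then $K\le\sqrt{KT}\le R$. We also use
$$\sum_{s\le t}\epsilon_s\le\tfrac32\,t^{2/3}(K\log t)^{1/3},\qquad\text{so that}\qquad\sum_{t\le T}\sqrt d\,\epsilon_t=O(R).\tag{4}$$

### B.1. The Regret Inequality

**Lemma 1 (Regret Against a Plan).** *Fix any policy. Let $\mu^t\in\Lambda$ be $\mathcal F_t$-measurable and let $w_t\in\Delta$ be $\mathcal F_{t+1}$-measurable. Define the auction loss, the bias, and the price regret by*
$$g_t=\max_jc_{i_tj}(b_j+\mu^t_j)-c_{i_ta_t}(b_{a_t}+\mu^t_{a_t}),\qquad m_t=\mathbb E_t[v_t-w_t],$$
$$G=\max_{\lambda\in\Lambda}\sum_t\langle w_t-\alpha\mathbf 1,\mu^t-\lambda\rangle.$$
*Then*
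$$\mathsf{Reg}\le\sum_t\mathbb E\big[g_t+4\|m_t\|_1\big]+\mathbb EG+3\sqrt{KT}.$$

*Proof of Lemma 1.* Put $W=\sum_tw_t$. The identity $\beta_j\min\{x,a\}=\min_{0\le\lambda_j\le\beta_j}\{\lambda_jx+(\beta_j-\lambda_j)a\}$ gives
$$\Gamma(W)=\min_{\lambda\in\Lambda}\sum_tL(w_t,\lambda)=\sum_tL(w_t,\mu^t)-G.$$
Applied to the benchmark, it gives
$$\begin{aligned}\mathsf{OPT}&\le\sum_ip_i\max_jc_{ij}(b_j+\mu^t_j)+\alpha\langle\mathbf 1,\beta-\mu^t\rangle\\&=\mathbb E_t[g_t+L(v_t,\mu^t)]\le\mathbb E_t[g_t+L(w_t,\mu^t)]+2\|m_t\|_1.\end{aligned}$$
Sum over $t$ and use $\Gamma(W)-\Gamma(V)\le2\|V-W\|_1$ to get
$$\mathsf{Reg}\le\sum_t\mathbb E\big[g_t+2\|m_t\|_1\big]+\mathbb EG+2\,\mathbb E\|V-W\|_1.$$
The martingale differences $v_t-w_t-m_t$ are orthogonal, and each has expected squared Euclidean norm at most $2$. By Cauchy–Schwarz, $\mathbb E\|V-W\|_1\le\sum_t\mathbb E\|m_t\|_1+\sqrt{2KT}$. □

### B.2. Two Estimation Bounds

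**Lemma 2 (Prediction Error).** *Under Assumption 2, $\mathbb E\rho_t=O(\sqrt d\,\epsilon_t)$ for $t\ge2$.*

*Proof of Lemma 2.* Since $\rho_t\le1$, we may assume $\epsilon_t\le1/4$. Then $t\ge4$ and $\epsilon_s\ge\epsilon_t$ for $2\le s<t$. So $n^t_j$ is a sum of independent indicators with mean
$$\nu\ge\frac{t\epsilon_t}{2K}=\frac{\log t}{2\epsilon_t^2}\ge8\log t.$$
Chernoff's bound gives $\mathbb P(n^t_j<\nu/2)\le e^{-\nu/8}\le1/t$. Apply Assumption 2 with $\delta=1/t$ and take a union bound over ads. Then $\rho_t\le2C\sqrt d\,\epsilon_t$, except with probability at most $2K/t\le2\epsilon_t^3$. □

For a re-solving round $\tau\ge2$ and $\xi\in\{\pm1\}^K$, define
$$F_\xi(i)=\max_{j\in J^\tau(i)}\xi_jc_{ij},\qquad Z_\tau=\max_\xi\sum_i(p_i-\hat p^\tau_i)F_\xi(i).$$

**Lemma 3 (Sampling Error).** *Under Assumption 3, $\mathbb EZ_\tau\le O(\sqrt d\,\epsilon_\tau)$.*

We use two classical facts.

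1. If a class of functions $\mathcal I\to[-1,1]$ has at most $M$ distinct restrictions to any $n$ points, then the expected supremum of the true mean minus the mean over $n$ i.i.d. points is $O(\sqrt{\log M/n})$ (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.8).
2. The number $S(k,r)$ of sign vectors in $\{-,0,+\}^k$ that $k$ linear forms on $\mathbb R^r$ can take is at most $(2k+1)^r$. Indeed, a new nonzero form splits only cells that meet its kernel, each into at most three. So $S(k,r)\le S(k-1,r)+2S(k-1,r-1)$, and induction applies.

*Proof of Lemma 3.* Since $Z_\tau\le2$, we may assume $\epsilon_\tau<1$, so $K<2\tau$. Put $n=\tau-1$. Condition on the times and data of the exploration rounds before $\tau$ and on the oracle's seed. This fixes $U=\prod_jU^\tau_j$, of dimension $r=O(Kd)$, and leaves the other contexts i.i.d. with law $p$.

Replace the exploration contexts by fresh draws from $p$, to obtain $n$ i.i.d. points. Each replacement changes every empirical mean of a $[-1,1]$-valued function by at most $2/n$. By (4), the expected total change is $O(\epsilon_\tau)$.

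The scores $h_j(i)=\hat c^\tau_{ij}(b_j+\lambda^\tau_j)$ form an element of $U$. So each $F_\xi$ belongs to the fixed class
$$i\longmapsto\max\{\xi_jc_{ij}:j\in\arg\max_kh_k(i)\},\qquad h\in U,\ \xi\in\{\pm1\}^K.$$
On $n$ points, a member is determined by $\xi$ and the signs of the $n\binom K2$ linear forms $h_j(i)-h_k(i)$. Fact 2 gives $M\le2^K(nK^2)^r$, so $\log M=O(Kd\log\tau)$. Fact 1 bounds the expected supremum by $O(\sqrt d\,\epsilon_\tau^{3/2})$. □

### B.3. Proof of Theorem 1

Always $g_t\le2$. If $a_t$ wins the auction with prices $\mu^t$ and predictions $\hat c^s$, then $g_t\le4\rho_s$, because each score is wrong by at most $2\rho_s$.

**Part (b).** In Lemma 1, take $\mu^t=\lambda^t$ and $w_t=\hat c^t_{i_ta_t}\mathbf e_{a_t}$. Then $\mathbb E_tg_t\le4\rho_t+2\epsilon_t$ and $\|m_t\|_1\le\rho_t$. Lemma 2 and (4) give $\mathsf{Reg}\le O(R)+\mathbb EG$.

We bound $G$ by the usual mirror descent computation (Beck and Teboulle 2003). For every $\lambda\in\Lambda$, the first-order condition of (2) reads
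$$\eta\langle z_t,\lambda^{t+1}-\lambda\rangle\le D_\varphi(\lambda,\lambda^t)-D_\varphi(\lambda,\lambda^{t+1})-D_\varphi(\lambda^{t+1},\lambda^t).$$
Put $x_t=\|\lambda^{t+1}-\lambda^t\|_1$. Since $z_t=w_t-\alpha\mathbf 1$ has $\|z_t\|_\infty\le1$, summing gives
$$G\le\frac{\bar D}\eta+\sum_t\Big(x_t-\frac{\sigma x_t^2}{2\eta}\Big)\le\frac{\bar D}\eta+\frac{\eta T}{2\sigma}.\tag{5}$$

For $\varphi=\frac12\|\cdot\|_2^2$, the update clips $\lambda^t-\eta z_t$ to $\Lambda$. In each round at most one price falls, and by at most $\eta$. The total fall is thus at most $\eta T$ and the total rise at most $\eta T+K$. The first inequality in (5) gives $G\le K/(2\eta)+2\eta T+K$, which is $O(R)$ at $\eta=\sqrt{K/T}$.

**Part (a).** For $t\le\ell$, take $\mu^t=\beta$ and $w_t=0$. These rounds contribute nonpositive terms to $G$ and at most $6\ell=O(R)$ to the sum in Lemma 1.

For $t>\ell$, write $\tau=\tau(t)$ and take $\mu^t=\lambda^\tau$. The subgradients of the objective in (1) at $\lambda^\tau$ are the vectors $w-\alpha\mathbf 1$ with
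$$w_j=\sum_i\hat p^\tau_i\hat c^\tau_{ij}y_{ij},\qquad\text{each }y_i\text{ a probability vector on }J^\tau(i).\tag{6}$$
By optimality, one of them satisfies $\langle w-\alpha\mathbf 1,\lambda^\tau-\lambda\rangle\le0$ for all $\lambda\in\Lambda$. Let $w_t$ be such a $w$ of least Euclidean norm. Then $G\le0$.

Let $q_t=\mathbb P_t(a_t\notin J^\tau(i_t))$, so that $\mathbb E_tg_t\le4\rho_\tau+2q_t$. By Assumption 1, the tied contexts have weight
$$\kappa_\tau:=\sum_{i:\,|J^\tau(i)|>1}\hat p^\tau_i\max_j\hat c^\tau_{ij}=O\big(R/(KT)\big).$$
For each $\xi\in\{\pm1\}^K$,
$$\langle\xi,\mathbb E_tv_t\rangle\le\sum_ip_iF_\xi(i)+2q_t,\qquad\langle\xi,w_t\rangle\ge\sum_i\hat p^\tau_iF_\xi(i)-\rho_\tau-2\kappa_\tau.$$
The first holds because $\xi_{a_t}c_{i_ta_t}\le F_\xi(i_t)$ when $a_t\in J^\tau(i_t)$. For the second, $\sum_jy_{ij}\xi_j\hat c^\tau_{ij}$ equals $\max_{j\in J^\tau(i)}\xi_j\hat c^\tau_{ij}$ at an untied context, and falls short of it by at most $2\max_j\hat c^\tau_{ij}$ at a tied one. Subtracting and maximizing over $\xi$ gives
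$$\|m_t\|_1\le Z_\tau+\rho_\tau+2\kappa_\tau+2q_t.$$

Now $t/2\le\tau\le t$ implies $\epsilon_\tau\le2^{1/3}\epsilon_t$. Also $\sum_{t>\ell}\mathbb Eq_t\le\sum_t\epsilon_t+\mathbb EN$. Lemmas 1–3 and (4) therefore yield $\mathsf{Reg}=O(R+\mathbb EN)$. If predictions are constant within epochs, which includes the case $\ell=1$, then $J^t=J^{\tau(t)}$ and $N=0$. □

**Remark 1 (Known Context Distribution).** If $p$ replaces $\hat p^\tau$ in (1) and in Assumption 1, then $Z_\tau=0$ and Assumption 3 is unnecessary. Formula (6) remains valid for infinite support. Its vectors form a compact convex set whose support function is, by dominated convergence, the directional derivative of the sum over $i$ in (1).

**Remark 2 (Rare Near-Ties).** Suppose that, uniformly in $\lambda\in\Lambda$ and $x\ge0$, the two largest true scores $c_{ij}(b_j+\lambda_j)$ lie within $x$ with $p$-probability $O(x+R/T)$. A round counts toward $N$ only if this gap at $\lambda^{\tau(t)}$ is at most $4\max\{\rho_t,\rho_{\tau(t)}\}$. Lemma 2 then gives $\mathbb EN=O(R)$. In this case part (a) gives $O(R)$ even with long epochs and predictions updated every round.

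## Appendix C: Proof of Proposition 1

### C.1. The Instance

Let $K=2$ and $b=\beta=(1,1)$. Let every CTR equal $c=T^{-1/6}$, and set $\alpha=c/4$. Contexts are uniform on $\{1,\dots,Q\}$, where $Q\ge T^2e^T$ is even. Splitting traffic equally gives $\mathsf{OPT}=c+2\alpha$. If ad 2 is displayed $o(T)$ times in expectation, then $\mathbb E\Gamma(V)\le cT+\alpha T+o(cT)$, so
$$\mathsf{Reg}\ge\big(\tfrac14-o(1)\big)T^{5/6}.\tag{7}$$

Put $\theta_t=c$ if $t>T^{1/3}$ and $i_1,\dots,i_{t-1}$ are distinct, and $\theta_t=T^{-1/3}$ otherwise. For signs $\zeta^t_i\in\{\pm1\}$ chosen below, the oracle predicts
$$\hat c^t_{i1}=\theta_t\Big(1+\zeta^t_i\,\frac{1+i/Q}{T}\Big),\qquad\hat c^t_{i2}=\theta_t.$$

Assumption 1 holds for any signs. Either $\theta_t=T^{-1/3}$, or $\hat p^t_i\le1/(t-1)=O(T^{-1/3})$. The ratios $\hat c^t_{i1}/\hat c^t_{i2}$ are distinct across contexts, so at most one context is tied at any prices.

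Assumption 2 holds with $C=3$ and $d=1$, even with $t$ in place of $n^t_j$. For $t\le T^{1/3}$, the error is at most $c\le t^{-1/2}$. For later $t$, it is at most $2/T$ unless a context has repeated, which has probability at most $T^2/Q\le e^{-T}$. For $\delta<e^{-T}$, the permitted error exceeds $1$.

### C.2. The Three Examples

Let $\mathcal E$ be the event that all $T$ contexts are distinct and that, for every $t>T^{1/3}$, each parity has $\hat p^t$-mass at least $1/3$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)=1-o(1)$.

Suppose that $\mathcal E$ occurs, $\tau>T^{1/3}$, and $\zeta^\tau_i=(-1)^i$ for every context seen before $\tau$. At $\lambda=0$, the objective in (1) is differentiable, with both partial derivatives at least $c/3-\alpha>0$. Its unique minimizer is then $\lambda^\tau=0$.

**(i)** Take $\zeta^t_i=(-1)^i$ at epoch starts and $\zeta^t_i=1$ in all other rounds. Each prediction is a multiple of a deterministic function, so Assumption 3 holds. On $\mathcal E$ all prices are zero, and ad 2 is displayed only at epoch starts or through exploration.

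**(ii)** Take $\zeta^t_i=(-1)^i$ if $i$ was seen before round $t$, and $\zeta^t_i=1$ otherwise. On $\mathcal E$, prices are zero for $t>T^{1/3}$ and every arriving context is new. Ad 1 wins all these auctions.

**(iii)** Take $\zeta^t_i=1$ throughout. Then $\lambda^t_2\le\eta\alpha T<1/T$, so ad 1 wins every auction.

In each case, (4) shows that ad 2 is displayed $o(T)$ times in expectation, and (7) applies. □
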